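# A Second-Moment Proof of Consistency for Kernel Estimation in Nonparametric Functional Autoregression

Claude

*Autonomous unpublished manuscript*

## Outline

- Introduction
- The Model
- Assumptions and Notations
- Consistency of the Kernel Estimator
- Counterexamples

## 1. Introduction

### Motivation: consistency in norm

A functional autoregression predicts each curve of a time series from the preceding one through an unknown operator $\Psi$. In infinite dimensions, an estimator of $\Psi(\chi)$ can converge in every coordinate without converging in norm.

The main estimation theorem of Zhu (2015, Theorem 4) concerns the norm. For the kernel estimator $\hat\Psi_h$, a bias term $B_n$ and the small ball probability $F_\chi$, it asserts that

$$
\hat\Psi_h(\chi)=\Psi(\chi)-B_n+O_p(r_n),\qquad r_n=\frac1{\sqrt{nF_\chi(h)^{1+\delta}}}. \tag{1}
$$

This theorem is our subject. The componentwise bootstrap theorems in the same work are separate results and are not treated here. Our comments refer to the 2015 text, not to the later article of Zhu and Politis (2017).

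### Previous related work

**Nonparametric functional regression**

- Ferraty, Mas and Vieu (2007); Ferraty, Van Keilegom and Vieu (2012):
  - independent data, with scalar and functional responses respectively;
  - the bias computed by conditioning on the distance to $\chi$, which we follow.
- Masry (2005):
  - scalar responses under strong mixing;
  - centering at a ratio of expectations, which we also use.
- Lian (2011); Krebs (2018):
  - dependent functional responses, treated by martingale methods;
  - different hypotheses (a Lipschitz operator and $m$-approximability in the first; conditional small ball conditions and moments of all orders in the second).

**Nonparametric functional autoregression**

- Zhu (2015) gives the only argument for (1) under the present hypotheses that we have examined. It combines:
  - a linearization taken from the proof of Theorem 4.1 of Ferraty, Van Keilegom and Vieu (2012);
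  - a moment bound obtained from Hölder's inequality and an integral formula for powers of the kernel;
  - the Hilbert space central limit theorem of Politis and Romano (1994), quoted for a fixed stationary sequence and applied to a triangular array.

**Covariance inequalities**

- Davydov (1968); Dehling and Philipp (1982): the real and Hilbert space cases of our only lemma, which we reprove in full.
- Rio (1993): the proof of the real case through Hoeffding's identity. His inequality also captures the gain for variables that are rarely nonzero.
- Marcinkiewicz and Zygmund (1939): the averaging device that carries real inequalities to Hilbert space.

### Main interest

**A simpler proof.** We write the centered error exactly as a ratio and apply Chebyshev's inequality twice. Each summand vanishes outside an event of probability $F_\chi(h)$, so the mixing coefficient between two summands is at most $F_\chi(h)$. This observation gives the rate $r_n$. The proof uses no linearization, no central limit theorem and no quoted result on mixing sequences.

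**The correct statement.** Formula (1) is false as printed. We prove it with the same rate and the same moment, mixing and smoothness assumptions, after two repairs. Section 5 shows that neither repair can be omitted.

1. The bias must carry a plus sign, and its constant must be evaluated at the bandwidth $h$ instead of in the limit $h\to0$. This makes no difference when $h=O(r_n)$.
2. The claimed error bound must not diverge too fast: we need $r_n=o(n^{\delta/4})$. This is automatic whenever (1) asserts consistency, or even boundedness in probability.

The tail bound behind the result holds under the original assumptions alone.

## 2. The Model

### The functional space

Let $\mathbb H$ be a real separable Hilbert space with orthonormal basis $(e_k)$. Closeness of curves is measured by a semi-metric $d$. All maps are assumed measurable.

### FAR(1)

The observations $\mathcal X_1,\dots,\mathcal X_n$ come from a strictly stationary sequence in $\mathbb H$ satisfying

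$$
\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1}. \tag{2}
$$

The innovations $\mathcal E_i$ are i.i.d. and centered. As usual, the word "innovation" includes $E(\mathcal E_{i+1}\mid\mathcal X_i)=0$, which identifies $\Psi$. We use no other property of them.

The strong mixing coefficients are

$$
\alpha(j)=\sup\big\{|\operatorname{Cov}(1_A,1_B)|:\ A\in\sigma(\mathcal X_i,\,i\le0),\ B\in\sigma(\mathcal X_i,\,i\ge j)\big\},\qquad j\ge1.
$$

We set $\alpha(j)=1$ for $j\le0$.

### Estimation of $\Psi$

Fix $\chi\in\mathbb H$, a kernel $K$ and bandwidths $h=h_n$. With $D_i=d(\mathcal X_i,\chi)$ and $K_i=K(D_i/h)$, the estimator is

$$
\hat\Psi_h(\chi)=\frac{\sum_{i=1}^{n-1}K_i\,\mathcal X_{i+1}}{\sum_{i=1}^{n-1}K_i}.
$$

It may be given any value when the denominator is zero.

## 3. Assumptions and Notations

### Some notations

- Write $F_\chi(s)=P(D_1\le s)$ and $F=F_\chi(h)$.
- Write $\varphi_k(s)=E[\langle\Psi(\mathcal X_1)-\Psi(\chi),e_k\rangle\mid D_1=s]$.
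- The bias will be $\mu_hv$, where
$$
\mu_h=\frac{E(K_1D_1)}{EK_1},\qquad v=\sum_k\varphi_k'(0)\,e_k.
$$
- The term in (1) is $B_n=h(M_0/M_1)v$. It presupposes that $\tau_h(s)=F_\chi(hs)/F_\chi(h)$ has a limit $\tau_0(s)$ as $h\to0$, and
$$
M_0=K(1)-\int_0^1(sK(s))'\tau_0(s)\,ds,\qquad M_1=K(1)-\int_0^1K'(s)\tau_0(s)\,ds.
$$

### Assumptions

We keep Zhu's assumptions and labels. There are $\delta'>\delta>0$ for which:

- **(i)** $\dfrac{2+\delta}{2+\delta'}+\dfrac{(1-\delta)(2+\delta)}2\le1$.
- **(ii)** $E\|\mathcal X_1-\Psi(\chi)\|^{q}<\infty$, where $q=2+\delta'$.
- **(iii)** $\sum_{j\ge1}\alpha(j)^\theta<\infty$, where $\theta=\delta/(2+\delta)$.

The regularity conditions are:

- **(C1)** $F_\chi(0)=0$, and every coordinate of $\Psi$ is continuous near $\chi$.
- **(C2)** On a common interval $[0,\beta]$, the $\varphi_k$ are differentiable, with $\varphi_k(0)=0$ and $|\varphi_k'(s)-\varphi_k'(0)|\le L_ks^\nu$. Here $\beta>0$, $0<\nu\le1$ and $L^2:=\sum_kL_k^2<\infty$.
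- **(C3)** $h\to0$, $nF\to\infty$ and $\sqrt{nF}\,h^{1+\nu}\to0$.
- **(C4)** $K$ is zero outside $[0,1]$, is $C^1$ and nonincreasing on $[0,1)$, and $K(1)=K(1-)>0$.

The equality $K(1)=K(1-)$ is implicit in Zhu's integral formula for the kernel. Zhu also places a summability condition on the $\varphi_k'(0)$. We do not need it, because the proof shows that $v\in\mathbb H$.

## 4. Consistency of the Kernel Estimator

### Consistency of $\hat\Psi_h$

**Theorem.** *Under (i)–(iii) and (C1)–(C4), there is a constant $C$ such that, for all large $n$ and all $t>0$,*

$$
P\Big(\|\hat\Psi_h(\chi)-\Psi(\chi)-\mu_hv\|>t\,r_n+Lh^{1+\nu}\Big)\le\frac C{t^2}+\frac C{nF^{1+\theta}}. \tag{3}
$$

*In particular, if $r_n$ is bounded, or merely $r_n=o(n^{\delta/4})$, then*

$$
\hat\Psi_h(\chi)=\Psi(\chi)+\mu_hv+O_p\!\left(\frac1{\sqrt{nF_\chi(h)^{1+\delta}}}\right). \tag{4}
$$

### Proof of the Theorem

Take $n\ge2$ so large that $h\le\beta$ and $F>0$. Then $0<\mu_h\le h$. The constants $C$ below do not depend on $n$ or $t$.

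**Step 1: centering.** Put $b=E[K_1(\mathcal X_2-\Psi(\chi))]/EK_1$. Conditioning on $\mathcal X_1$ and then on $D_1$ gives

$$
\langle b,e_k\rangle=E[K_1\varphi_k(D_1)]/EK_1.
$$

By (C2) and the mean value theorem, $|\varphi_k(s)-s\varphi_k'(0)|\le L_kh^{1+\nu}$ on $[0,h]$. Hence $|\langle b,e_k\rangle-\mu_h\varphi_k'(0)|\le L_kh^{1+\nu}$. Summing squares shows that $v\in\mathbb H$ and

$$
\|b-\mu_hv\|\le Lh^{1+\nu}. \tag{5}
$$

In particular $b\to0$. Define

$$
U_i=K_i\big(\mathcal X_{i+1}-\Psi(\chi)-b\big),\qquad S=\sum_{i=1}^{n-1}U_i,\qquad N=\sum_{i=1}^{n-1}1_{\{D_i\le h\}}.
$$

The $U_i$ are stationary and centered. By (ii) and $K_i\le K(0)$, we have $E\|U_1\|^q\le C$. When $N>0$,

$$
\|\hat\Psi_h(\chi)-\Psi(\chi)-b\|=\frac{\|S\|}{\sum_{i=1}^{n-1}K_i}\le\frac{\|S\|}{K(1)N}. \tag{6}
$$

**Step 2: second moments.** For any events $A$ and $B$,

$$
|\operatorname{Cov}(1_A,1_B)|\le\min\{P(A),P(A^c)\}. \tag{7}
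$$

Indeed, both $P(A\cap B)$ and $P(A)P(B)$ lie in $[0,P(A)]$, and replacing $A$ by $A^c$ only changes the sign. By (7) and (iii),

$$
\operatorname{Var}N\le2n\sum_{j\ge0}\min\{\alpha(j),F\}\le2nF^{1-\theta}\sum_{j\ge0}\alpha(j)^\theta\le CnF^{1-\theta}. \tag{8}
$$

The following lemma lets us treat $S$ in the same way.

**Lemma.** *Let $U,V$ be centered, identically distributed elements of $\mathbb H$, with $E\|U\|^q<\infty$ for some $q>2$. If $|\operatorname{Cov}(1_A,1_B)|\le a$ for all $A\in\sigma(U)$ and $B\in\sigma(V)$, then*

$$
|E\langle U,V\rangle|\le C_q\,a^{1-2/q}\,(E\|U\|^q)^{2/q}.
$$

**Proof.** First let $U,V$ be real, scaled so that $E|U|^q=1$. The identity $x=\int_{\mathbb R}(1_{\{x>s\}}-1_{\{0>s\}})\,ds$ and Fubini's theorem give

$$
E(UV)=\iint\operatorname{Cov}\big(1_{\{U>s\}},1_{\{V>u\}}\big)\,ds\,du.
$$

By (7) and Markov's inequality, the integrand is at most $\min\{a,\rho^{-q}\}$ in absolute value, where $\rho=\max\{|s|,|u|\}$. Therefore

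$$
|E(UV)|\le\int_0^\infty8\rho\,\min\{a,\rho^{-q}\}\,d\rho=\frac{4q}{q-2}\,a^{1-2/q}.
$$

In the general case, let $G(x)=\sum_{k\le m}g_k\langle x,e_k\rangle$, where the $g_k$ are i.i.d. standard normal and independent of $(U,V)$. Write $E_g$ for expectation over the $g_k$. Since $G(x)$ is centered normal with variance at most $\|x\|^2$, we have $E_g|G(x)|^q\le c_q\|x\|^q$. Apply the real case for each fixed $g$, and then Jensen's inequality:

$$
\begin{aligned}
\Big|E\sum_{k\le m}\langle U,e_k\rangle\langle V,e_k\rangle\Big|
&=\big|E_gE[G(U)G(V)]\big|\\
&\le\frac{4q}{q-2}\,a^{1-2/q}\,E_g\big[(E|G(U)|^q)^{2/q}\big]\\
&\le\frac{4q}{q-2}\,a^{1-2/q}\,\big(c_qE\|U\|^q\big)^{2/q}.
\end{aligned}
$$

Let $m\to\infty$, using domination by $\|U\|\|V\|$. ∎

Since $U_1=0$ outside $\{D_1\le h\}$, every event in $\sigma(U_1)$ or its complement has probability at most $F$. Also, $U_i$ is a function of $(\mathcal X_i,\mathcal X_{i+1})$. By (7), the Lemma applies to $U_1$ and $U_{1+j}$ with

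$$
a=\min\{\alpha(j-1),F\}.
$$

Write $1-2/q=\theta+\kappa$, where

$$
\kappa=\frac2{2+\delta}-\frac2{2+\delta'}>0.
$$

Multiplying (i) by $2/(2+\delta)$ shows that (i) says exactly $\kappa\ge1-\delta$. Thus

$$
E\|S\|^2\le2n\sum_{j\ge0}|E\langle U_1,U_{1+j}\rangle|\le CnF^\kappa\sum_{j\ge0}\alpha(j-1)^\theta\le CnF^{1-\delta}=C(nFr_n)^2. \tag{9}
$$

**Step 3: Chebyshev's inequality.** We have $EN=(n-1)F\ge nF/2$. So (8) and (9) give

$$
P\Big(N<\frac{nF}4\Big)\le\frac C{nF^{1+\theta}},\qquad P\Big(\|S\|>t\,r_n\,K(1)\frac{nF}4\Big)\le\frac C{t^2}.
$$

Outside these two events, the right side of (6) is at most $t\,r_n$. Together with (5), this proves (3).

Finally, $h^{1+\nu}=o(r_n)$ by (C3), and

$$
\frac1{nF^{1+\theta}}=\big(r_n\,n^{-\delta/4}\big)^{4/(2+\delta)}.
$$

So (4) follows from (3). ∎

### The bias term

**Corollary.** *Assume the hypotheses of the Theorem, with $r_n=o(n^{\delta/4})$, and suppose that $\tau_0$ exists.*

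*(a) A deterministic sequence $c_n$ can replace $\mu_hv$ in (4) if and only if $\|c_n-\mu_hv\|=O(r_n)$.*

*(b) We have $\mu_hv=B_n+o(h)$.*

*(c) If $h=O(r_n)$, as for the usual bandwidths with $h\sqrt{nF}=O(1)$, then (1) holds exactly as printed.*

**Proof.** Part (a) holds because a deterministic sequence is $O_p(r_n)$ precisely when it is $O(r_n)$.

For (b), let $f(s)$ be $sK(s)$ or $K(s)$. On $[0,1]$ we have $f(u)=f(1)-\int_u^1f'(s)\,ds$, so Fubini's theorem gives

$$
F^{-1}Ef(D_1/h)=f(1)-\int_0^1f'(s)\,\tau_h(s)\,ds.
$$

Thus $\mu_h/h$ is the ratio $M_0/M_1$ with $\tau_h$ in place of $\tau_0$. Dominated convergence gives (b).

In (c), both $\mu_hv$ and $B_n$ are $O(r_n)$, so (a) applies. ∎

**Remark.** The continuity in (C1) was never used. Condition (i) served only to replace $F^\kappa$ by $F^{1-\delta}$. With or without (i), the proof gives (3) with $(nF^{2-\kappa})^{-1/2}$ in place of $r_n$. This is a faster rate whenever (i) is strict.

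## 5. Counterexamples

These examples justify the two repairs and play no part in the proof. In both,

$$
\chi=0,\qquad K=1_{[0,1]},\qquad \nu=1,\qquad h=n^{-1/4}.
$$

The last requirement of (C3) then reduces to $F\to0$.

### The bias cannot be $-B_n$ or $+B_n$

**Data generating process.** Let the $\xi_i$ be i.i.d. and symmetric, where $|\xi_i|$ has density $\log(1/s)$ on $(0,1)$. Put

$$
\mathcal X_i=\xi_ie_1+|\xi_{i-1}|e_2,\qquad\Psi(x)=|\langle x,e_1\rangle|\,e_2,\qquad d(x,y)=|\langle x-y,e_1\rangle|.
$$

Then (2) holds with $\mathcal E_i=\xi_ie_1$.

**Assumptions.** The sequence is bounded and $1$-dependent. We have $\varphi_2(s)=s$, and all other $\varphi_k$ vanish. With $\ell=1+\log(1/h)$, we have $F=h\ell$. All the assumptions hold with $\delta=1/2$ and $\delta'=5$.

**Failure of (1).** Here $v=e_2$, $\tau_0(s)=s$, and

$$
B_n=\frac h2\,e_2,\qquad\mu_h=\frac1F\int_0^hs\log(1/s)\,ds=\frac h2-\frac h{4\ell},\qquad r_n\le h^{5/4}.
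$$

Neither $B_n$ nor $-B_n$ is within $O(r_n)$ of $\mu_hv$. By part (a) of the Corollary, (1) fails with either sign.

### The growth of $r_n$ must be restricted

**Data generating process.** Fix $3<p<13/4$, and let the $\zeta_i$ be i.i.d. uniform on $[-1,1]$. As fixed functions of $\zeta_i$, construct three independent variables: a fair sign $\sigma_i$, and positive integers $\xi_i,\eta_i$ with

$$
P(\xi_i\ge t)=t^{-p-1},\qquad P(\eta_i\ge t)=t^{-4},\qquad t=1,2,\dots
$$

Let $T_i=\max_{l\ge0}(\xi_{i-l}-l)$. Then $T_i=\max\{T_{i-1}-1,\xi_i\}$ and

$$
P(T_i\ge t)=1-\prod_{u\ge t}(1-u^{-p-1})\sim t^{-p}/p.
$$

Relabel the basis as $e_0$ and $e_{t,m}$ for $t,m\ge1$, and put

$$
W_i=\sigma_i\,\eta_i^{5/4}\,e_{T_i,\eta_i},\qquad\mathcal X_i=W_{i-1}+\zeta_ie_0.
$$

Since $\mathcal X_i$ determines $T_{i-1}$ and $\zeta_i$, we have $W_i=\Psi(\mathcal X_i)$ for a measurable $\Psi$. Since $\|\mathcal X_i\|\ge1$, we may take $\Psi=0$ on the open unit ball. Then (2) holds with $\mathcal E_i=\zeta_ie_0$.

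Define $d(x,y)=\|\Lambda(\Psi(x)-\Psi(y))\|$, where $\Lambda$ is the diagonal operator

$$
\Lambda e_0=e_0,\qquad\Lambda e_{t,m}=\frac{e_{t,m}}{m^{5/4}\max\{t,m\}}.
$$

This gives $D_i=1/\max\{T_i,\eta_i\}$.

**Assumptions.** Take $\delta=1$ and $\delta'=1.1$, so that (i) holds.

- Condition (ii) holds because $\frac54\cdot3.1<4$.
- For (iii), let $j\ge2$. On $\{T_0\le j\}$, we have $T_i=\max_{0\le l<i}(\xi_{i-l}-l)$ for all $i\ge j-1$. On that event, $(\mathcal X_i)_{i\ge j}$ therefore agrees with a function of $(\zeta_i)_{i\ge1}$, which is independent of $(\mathcal X_i)_{i\le0}$. Hence $\alpha(j)\le2P(T_0>j)=O(j^{-p})$, and $\sum_j\alpha(j)^{1/3}<\infty$.
- Condition (C1) holds because $D_i>0$ and every coordinate of $\Psi$ is Lipschitz for $d$.
- Condition (C2) holds with all $\varphi_k=0$, because $\sigma_i$ is independent of $(T_i,\eta_i)$. Thus $\mu_hv=B_n=0$.
- Condition (C3) holds because $F\sim n^{-p/4}/p$.

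**Failure of (1).** We have

$$
P\Big(\max_{1\le i<n}T_i\ge n^{1/4}\Big)\le P(T_0\ge n^{1/4})+nP(\xi_1\ge n^{1/4})\to0.
$$

With probability tending to $1/e$, exactly one of $\eta_1,\dots,\eta_{n-1}$ is at least $n^{1/4}$. With the same limiting probability, its index $i$ is the only one with $D_i\le h$. In that case

$$
\|\hat\Psi_h(0)-\Psi(0)\|=\|\mathcal X_{i+1}\|\ge\eta_i^{5/4}\ge n^{5/16}.
$$

But $r_n\sim p\,n^{(p-2)/4}=o(n^{5/16})$, so the error is not $O_p(r_n)$.

Since $p$ can be arbitrarily close to $3$, the exponent $\delta/4$ in the Theorem cannot be increased when $\delta=1$.
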